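\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\Rre}{R^{\textup{re-draw}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Counting Proof of the Scenario Regret Bound\\ for Robust Blackbox Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the regret bound of Bopardikar and Srivastava for max-min optimization over sampled Gaussian Process (GP) scenarios. The original argument passes through the information gain and imports a spectral estimate for it. We replace both steps by a comparison of the GP posterior with a sample average, after which it only remains to count visits. The proof uses no entropy, determinant or submodularity, and it quotes no earlier regret bound. It yields both claims of the theorem, for the same algorithm and confidence parameter, in a sharper form. The first claim needs only the second eigenvalue of each kernel in place of the whole spectral tail, and the second claim improves by a logarithmic factor.
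\end{abstract}

\section{Introduction}

In robust blackbox optimization, one looks for a decision that performs well for the worst value of an uncertain parameter, using only noisy function evaluations. Bopardikar and Srivastava~\cite{BS} sample $N$ scenarios of the uncertainty, model each by a GP on a finite set $X$, and query the max-min pair of the upper confidence bounds (UCB). Their main result~\cite[Theorem~4.1]{BS} bounds the regret of this algorithm in two ways: through the eigenvalues of the kernels, and through $|X|$.

Their proof follows the GP-UCB analysis of Srinivas et al.~\cite{SKKS}. The regret is reduced to a sum of posterior variances, this sum is bounded by the information gain, and the information gain is bounded by quoting~\cite[Theorem~4]{SKKS}. Most of the work lies in the quoted theorem. It rests on submodularity of mutual information, the $1-1/e$ guarantee for greedy maximization, a relaxation from query points to eigenvectors, and a worst-case allocation of samples.

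We know of no second proof of the theorem in~\cite{BS}, but one can be assembled from later estimates of the information gain. Vakili et al.~\cite{VKP} split the kernel into a low-rank part and a remainder, then apply the Weinstein--Aronszajn identity and trace bounds on log-determinants. Oh et al.~\cite{OBGW} give eigenvalue bounds on finite domains. Janz et al.~\cite{JAT} bound the effective dimension by operator monotonicity and integrate it over the noise level. Each of these routes must first convert the posterior variances into a log-determinant and then estimate it by matrix analysis.

The contributions of this paper are three-fold. First, we remove that layer of the argument altogether. We divide $X$ into cells and predict each queried value by an average of the earlier observations in its cell. The posterior mean does at least as well, so the $\ell$-th visit to a cell costs $O(1/\sqrt{\ell})$ plus a bias. The two claims of the theorem correspond to two choices of cells, and both come out sharper. Second, we repair a step in the instantaneous regret bound of~\cite{BS} without enlarging the confidence parameter. Third, we observe that the upper bound passes to re-drawn scenarios with no condition on $N$.

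Several ingredients are borrowed. The confidence argument adapts that of~\cite{SKKS}, and a max-min comparison of confidence bounds also appears in Bogunovic et al.~\cite{BSJC}. Summing $1/\sqrt{\ell}$ over visits is standard for bandits with finitely many arms; see Russo and Van Roy~\cite{RV}. Shekhar and Javidi~\cite{SJ} and Lederer et al.~\cite{LUH} bound a posterior variance through the number of nearby observations, and these are the closest precedents for our counting step. Separating the leading eigenvector is the rank-one case of the splitting in~\cite{VKP}. The step that we have not seen elsewhere is to rescale the observations before averaging and to take dyadic level sets of that eigenvector as cells. This is what lets counting reach the spectral claim.

Section~\ref{sec:background} records the two facts about Gaussian variables that we use, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results} states the results. Section~\ref{sec:example} explains our conventions on an example, and Section~\ref{sec:conclusion} concludes. The complete proof is in the appendix.

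\section{Background Results and Notation}\label{sec:background}

For a random variable $Z$, we write $\|Z\| := (\mathbb{E}Z^2)^{1/2}$.

\subsection{GP Posterior}

Let $f$ be a zero-mean GP on $X$ with kernel $k$. At fixed points $x_1,\dots,x_t$, suppose that we observe $y_\tau = f(x_\tau)+n_\tau$, with independent noise $n_\tau\sim\mathcal{N}(0,\rho^2)$ and $\rho>0$. The posterior of $f(x)$ is Gaussian~\cite[Chapter~2]{RW}, with mean and variance
\begin{equation}\label{eq:GP}
\begin{aligned}
\mu_t(x) &= \kk_t(x)^\top (K_t+\rho^2 I)^{-1}[y_1,\dots,y_t]^\top,\\
\sigma_t(x)^2 &= k(x,x)-\kk_t(x)^\top (K_t+\rho^2 I)^{-1}\kk_t(x),
\end{aligned}
\end{equation}
where $\kk_t(x) := [k(x_\tau,x)]_{\tau\le t}$ and $K_t := [k(x_\tau,x_{\tau'})]_{\tau,\tau'\le t}$. No linear predictor has a smaller error than the posterior mean:
\begin{equation}\label{eq:best}
\sigma_t(x)\le \Big\| f(x)-\sum_{\tau=1}^t a_\tau y_\tau\Big\| \qquad\text{for every } a\in\mathbb{R}^t.
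\end{equation}
Indeed, the square of the right side is $k(x,x)-2a^\top\kk_t(x)+a^\top(K_t+\rho^2I)a$, whose minimum over $a$ is $\sigma_t(x)^2$.

\subsection{Gaussian Tail Bound}

If $Z\sim\mathcal{N}(\mu,\sigma^2)$ with $\sigma\ge0$, then for every $\beta>0$,
\begin{equation}\label{eq:tail}
\Prob(Z>\mu+\sqrt{\beta}\,\sigma)=\Prob(Z<\mu-\sqrt{\beta}\,\sigma)\le e^{-\beta/2}.
\end{equation}

\section{Problem set-up}\label{sec:problem}

We use the model of~\cite{BS}. A scenario $d=(\omega,\delta)$ consists of a parameter $\delta$, which selects a kernel $k^\delta$ on the finite set $X$, and a realization $\omega$ of the corresponding GP. It defines a function $F(\cdot,d)$. Let $D_N=\{d_1,\dots,d_N\}$ be independent scenarios, and write $f_i:=F(\cdot,d_i)$. We condition on $\delta_1,\dots,\delta_N$ throughout, which leaves the following setting.

\begin{assumption}[Sampled scenarios]\label{as:model}
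The functions $f_1,\dots,f_N$ are independent zero-mean GPs with known kernels $k^{\delta_1},\dots,k^{\delta_N}$. In round $t$, a query $(x_t,i_t)$ is chosen as a function of $y_1,\dots,y_{t-1}$, and it returns $y_t=f_{i_t}(x_t)+n_t$. The variables $n_t\sim\mathcal{N}(0,\rho^2)$ are independent of each other and of the $f_i$.
\end{assumption}

As in the proof given in~\cite{BS}, probabilities refer to both the GP realizations and the noise. Our bounds hold for every value of $\delta_1,\dots,\delta_N$, so they also hold when these are drawn at random.

Let $\mu^i_t$ and $\sigma^i_t$ be given by~\eqref{eq:GP}, using the kernel $k^{\delta_i}$ and the rounds $\tau\le t$ with $i_\tau=i$. The likelihood of the data is proportional to $\prod_{\tau\le t}\exp(-(y_\tau-f_{i_\tau}(x_\tau))^2/(2\rho^2))$, exactly as if the queries had been fixed in advance. Hence, given $y_1,\dots,y_t$, the law of $f_i(x)$ is $\mathcal{N}(\mu^i_t(x),\sigma^i_t(x)^2)$.

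We denote the eigenvalues of $[k^{\delta_i}(x,x')]_{x,x'\in X}$ by $\lambda^i_1\ge\dots\ge\lambda^i_{|X|}$, with $\lambda^i_2:=0$ if $|X|=1$. We also set
\[
s_t:=\sigma^{i_t}_{t-1}(x_t),\qquad b:=\max\Big\{3\rho,\ \max_{i,x}\sqrt{k^{\delta_i}(x,x)}\Big\}.
\]

\begin{definition}[Scenario regret~\cite{BS}]
For a finite set $D$ of scenarios, let $J(D):=\max_{x\in X}\min_{d\in D}F(x,d)$. Given additional scenarios $d^1_{N+1},d^2_{N+1},\dots$, define
\[
R_T:=\frac1T\sum_{t=1}^T\big(J(D_N)-f_{i_t}(x_t)\big),\qquad
\Rre_T:=\frac1T\sum_{t=1}^T\big(J(D_N\cup\{d^t_{N+1}\})-f_{i_t}(x_t)\big).
\]
\end{definition}

The main theorem of~\cite{BS} concerns $R_T$, which is written there as $\Rre_T(D_N)$.

\section{Scenario Regret under Re-draw}\label{sec:results}

We first bound the average of $s_t$ along an arbitrary sequence of queries. We then apply this bound to the algorithm of~\cite{BS}.

\subsection{A counting bound for arbitrary queries}

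\begin{definition}[Cell]\label{def:cell}
A set $C\subset X$ is a \emph{$\theta$-cell} for a GP $f$ if, for all $x,x'\in C$, there is a number $c\in[-2,2]$ with $\|f(x)-cf(x')\|\le\theta$.
\end{definition}

In words, any value in a cell predicts any other up to an error $\theta$, after a bounded rescaling. This property depends only on the kernel.

\begin{proposition}[Counting visits]\label{prop:count}
Suppose that, for each $i$, the set $X$ is partitioned into $m_i$ sets that are $\theta_i$-cells for $f_i$. Let $\theta:=\max_i\theta_i$ and $M:=\sum_i m_i$. Then every sequence of $T$ queries satisfies
\[
\frac1T\sum_{t=1}^T s_t\le\theta+2b\sqrt{\frac MT}.
\]
\end{proposition}

\subsection{The UCB based Algorithm}

Algorithm~\ref{algo} is the algorithm of~\cite{BS}. Ties are broken by any fixed rule.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Let $U_t(x,i):=\mu^i_{t-1}(x)+\sqrt{\beta_t}\,\sigma^i_{t-1}(x)$.
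\STATE Choose $x_t\in\argmax_{x}\min_i U_t(x,i)$, and then $i_t\in\argmin_i U_t(x_t,i)$.
\STATE Observe $y_t$ and update the posterior of $f_{i_t}$.
\ENDFOR
\end{algorithmic}
\caption{Scenario UCB~\cite{BS}}\label{algo}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:main}
Let $\epsilon\in(0,1)$, and run Algorithm~\ref{algo} under Assumption~\ref{as:model} with $\beta_t:=2\log(|X|\pi^2t^2/(3\epsilon))$. With probability at least $1-\epsilon$, for all $T\ge1$ simultaneously,
\begin{equation}\label{eq:main}
R_T\le\sqrt{\frac{8\beta_T\gamma_T}{T\log(1+\rho^{-2})}},\qquad\gamma_T=\sum_{i=1}^N\gamma^i_T,
\end{equation}
for both of the following choices:
\begin{enumerate}
\item $\gamma^i_T=\log(1+\rho^{-2})\Big[\,9(T\lambda^i_2+1)+4b^2\log_2\big(2+2\sqrt{T\lambda^i_1}\,\big)\Big]$;
\item $\gamma^i_T=4b^2|X|\log(1+\rho^{-2})$.
\end{enumerate}
\end{theorem}

This contains~\cite[Theorem~4.1]{BS}, which asserts~\eqref{eq:main} for each fixed $T$ with
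\begin{equation}\label{eq:orders}
\gamma^i_T\in O\Big(\rho^{-2}\Big(T\sum_{j\ge2}\lambda^i_j+\log z_i\Big)\Big)
\qquad\text{and, for } T>|X|,\qquad
\gamma^i_T\in O(|X|\log z_i).
\end{equation}
Here $z_i:=T\sum_j\lambda^i_j$, which we raise to $2$ if it is smaller, so that the logarithm is positive. Since $\log(1+\rho^{-2})\le\rho^{-2}$, and $2+2\sqrt z\le z^3$ for $z\ge2$, our two choices are at most
\[
\rho^{-2}\big(9T\lambda^i_2+(9+12b^2)\log_2z_i\big)\qquad\text{and}\qquad 4b^2\rho^{-2}|X|,
\]
respectively. The implied constants therefore depend only on the noise level and on a bound for the prior variances. They do not depend on $T$, $N$, $|X|$, $\epsilon$ or the spectra. The proof in~\cite{BS} implicitly uses the normalization $k^{\delta}(x,x)\le1$ of~\cite{SKKS}, under which $b\le\max\{1,3\rho\}$.

Adding a scenario cannot increase $J$, as noted in~\cite[Eq.~(7)]{BS}. So $\Rre_T\le R_T$ always holds, and we obtain the following.

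\begin{corollary}[Regret under re-draw]\label{cor:redraw}
On the event of Theorem~\ref{thm:main}, both bounds hold for $\Rre_T$, for every sequence of additional scenarios. In particular, $\Rre_T\le b\sqrt{32\beta_TN|X|/T}$.
\end{corollary}

In~\cite{BS}, the sample size is $N=\lceil\alpha(T)\eta^{-1}\log(1/\zeta)\rceil$, where $\alpha(T)$ counts the re-draws and $\eta,\zeta\in(0,1)$. For this $N$, Corollary~\ref{cor:redraw} gives the rate of~\cite[Proposition~4.2]{BS} without the factor $\log(|X|T)$ under the square root. A large $N$ is used in~\cite[Proposition~4.1]{BS} to make $\Rre_T$ \emph{equal} to $R_T$ with high probability. That is a separate statement, which we neither use nor reprove.

\section{An Illustrative Example}\label{sec:example}

This section is not used in the proof. It shows that our conventions on the probability and on the constants in~\eqref{eq:orders} are forced. Take $N=1$, $\epsilon=0.1$, $X=\{-1,1\}$ and $f_1(x)=hx\xi$, with $h>0$ and $\xi\sim\mathcal{N}(0,1)$. The eigenvalues are $2h^2$ and $0$, and a query of the wrong sign costs $2h|\xi|$.

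The first query does not depend on $\xi$, so $R_1=2h|\xi|$ with probability $1/2$, whatever the noise. Hence~\eqref{eq:main} cannot hold conditionally on every GP realization. Letting $h\to\infty$ shows that the constants must depend on the prior variance.

Next, fix $h=1$ and $T$, and let $\rho\to\infty$. The observations become independent of $\xi$ in total variation. By symmetry, $\liminf_{\rho\to\infty}\Prob(R_T\ge1)\ge\frac12\Prob(|\xi|\ge1)>\epsilon$. If the constant in the first order in~\eqref{eq:orders} were independent of $\rho$, the bound~\eqref{eq:main} would tend to $O(\sqrt{\beta_T\log(2T)/T})$, which is below $1$ for large $T$. So that constant must also depend on $\rho$ when $\rho$ is large.

\section{Conclusion and Future Directions}\label{sec:conclusion}

We proved the scenario regret bound of~\cite{BS} from a Gaussian tail bound, a sample average and a count of visits. The only spectral input is one eigendecomposition per kernel, and the second claim does not need even that.

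Our cells handle the two cases that the theorem requires, in which one eigenvector or all of them are kept. The estimates in~\cite{SKKS,VKP,JAT} also cover intermediate ranks, and it would be interesting to reach these by counting. Another question is whether the factor $\sqrt N$ in Corollary~\ref{cor:redraw} is necessary for this algorithm.

\appendix
\setcounter{section}{1}
\section*{Appendix: Mathematical Proofs}

\subsection{Proof of Proposition~\ref{prop:count}}

By~\eqref{eq:GP}, the numbers $s_t$ are determined by the queries alone. We may therefore fix the sequence of queries and use~\eqref{eq:best}. Cells of different scenarios are counted separately, so there are $M$ cells and each round visits one of them.

Let round $t$ be the $\ell$-th visit to its cell, and write $f:=f_{i_t}$. We claim that
\begin{equation}\label{eq:visit}
s_t\le\theta+b/\sqrt{\ell}.
\end{equation}
If $\ell=1$, then $s_t\le\|f(x_t)\|\le b$. Otherwise, for each of the $\ell-1$ earlier visits $\tau$, pick $c_\tau\in[-2,2]$ with $\|f(x_t)-c_\tau f(x_\tau)\|\le\theta$. Predict $f(x_t)$ by the average of the $c_\tau y_\tau$. By~\eqref{eq:best}, the triangle inequality and the independence of the noise,
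\[
s_t\le\Big\|\frac1{\ell-1}\sum_\tau\big(f(x_t)-c_\tau f(x_\tau)\big)\Big\|+\Big\|\frac1{\ell-1}\sum_\tau c_\tau n_\tau\Big\|
\le\theta+\frac{2\rho}{\sqrt{\ell-1}}\le\theta+\frac{3\rho}{\sqrt\ell},
\]
which proves~\eqref{eq:visit}.

Let $T_C$ be the number of visits to the cell $C$, so that $\sum_CT_C=T$. Summing~\eqref{eq:visit}, and using $\sum_{\ell\le n}\ell^{-1/2}\le2\sqrt n$ and the Cauchy--Schwarz inequality, we get
\[
\sum_{t=1}^Ts_t\le T\theta+2b\sum_C\sqrt{T_C}\le T\theta+2b\sqrt{MT}.
\]
Dividing by $T$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Instantaneous regret]\label{lem:instant}
With probability at least $1-\epsilon$, we have $J(D_N)-f_{i_t}(x_t)\le2\sqrt{\beta_t}\,s_t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Condition on $y_1,\dots,y_{t-1}$. This fixes $U_t$, the query $(x_t,i_t)$, and for each $x$ the first index $j(x)$ that minimizes $U_t(x,\cdot)$. By~\eqref{eq:tail}, each of the $|X|+1$ inequalities
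\[
f_{j(x)}(x)\le U_t(x,j(x))\quad(x\in X),\qquad\qquad f_{i_t}(x_t)\ge U_t(x_t,i_t)-2\sqrt{\beta_t}\,s_t
\]
fails with probability at most $e^{-\beta_t/2}$. When all of them hold, the selection rule gives\footnote{The proof in~\cite{BS} uses $U_t(x^*,i_t)\le U_t(x_t,i_t)$ at this point, where $x^*$ attains $J(D_N)$. The selection rule does not imply this: if $U_t(x_t,\cdot)=(1,2)$ and $U_t(x^*,\cdot)=(3,0)$, it would read $3\le1$. Using $j(x)$ avoids that step, and also avoids a union bound over the $N$ scenarios.}
\[
J(D_N)\le\max_xf_{j(x)}(x)\le\max_x\min_iU_t(x,i)=U_t(x_t,i_t)\le f_{i_t}(x_t)+2\sqrt{\beta_t}\,s_t.
\]
The probability of a failure in some round is at most $\sum_t2|X|e^{-\beta_t/2}=\sum_t6\epsilon/(\pi^2t^2)=\epsilon$.
\end{proof}

We work on the event of Lemma~\ref{lem:instant} and fix any $T\ge1$. Since $\beta_t\le\beta_T$ for $t\le T$, Proposition~\ref{prop:count} gives, for any choice of cells,
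\[
R_T\le2\sqrt{\beta_T}\Big(\theta+2b\sqrt{\frac MT}\Big)\le\sqrt{\frac{8\beta_T\,(T\theta^2+4b^2M)}{T}}.
\]
As $\theta^2\le\sum_i\theta_i^2$, the bound~\eqref{eq:main} holds with
\begin{equation}\label{eq:gamma}
\gamma^i_T=\log(1+\rho^{-2})\,\big(T\theta_i^2+4b^2m_i\big),
\end{equation}
and so with any larger value. It remains to choose the cells.

\medskip
\noindent\emph{Second claim.} Single points are $0$-cells. Substitute $\theta_i=0$ and $m_i=|X|$ in~\eqref{eq:gamma}.

\medskip
\noindent\emph{First claim.} Fix $i$ and drop it from the notation. Cells depend only on the kernel, so we may take $f(x)=\sum_j\sqrt{\lambda_j}\,u_j(x)\,\xi_j$, where the $u_j$ form an orthonormal eigenbasis of the kernel matrix and the $\xi_j$ are independent standard Gaussians. Note that $\sum_ju_j(x)^2=1$ for each $x$.

Define $w(x)$ by moving $\sqrt{\lambda_1}\,u_1(x)$ away from zero by $1/\sqrt T$, in either direction if it is zero, and let $g(x):=f(x)-w(x)\xi_1$. Then
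\[
1\le\sqrt T\,|w(x)|\le1+\sqrt{T\lambda_1},\qquad
\|g(x)\|^2=\frac1T+\sum_{j\ge2}\lambda_ju_j(x)^2\le\frac1T+\lambda_2.
\]
Group the points of $X$ by the integer $\lfloor\log_2(\sqrt T\,|w(x)|)\rfloor$. There are at most $\log_2(2+2\sqrt{T\lambda_1})$ groups. For $x,x'$ in the same group, the ratio $c:=w(x)/w(x')$ lies in $[-2,2]$ and cancels the terms $w\xi_1$:
\[
\|f(x)-cf(x')\|=\|g(x)-cg(x')\|\le3\sqrt{\lambda_2+1/T}.
\]
The groups are therefore cells, with $T\theta_i^2=9(T\lambda^i_2+1)$ and $m_i\le\log_2(2+2\sqrt{T\lambda^i_1})$. Substituting these in~\eqref{eq:gamma} proves the first claim. \qed

\end{document}
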